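\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\trans}{^{\mathsf T}}

\title{Efficiency and Precision Gains in Linear Mediation Models from One Orthogonal Decomposition of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the errors of a linear mediation model are independent of the regressors, their shape carries information about natural effects. \citet{kim2026} identified the efficient influence function of these effects and gave an exact formula for the asymptotic variance saved relative to ordinary least squares.
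We give a simpler proof of both results under the same conditions. Subtracting from each error its regression on the location score splits the least-squares influence function into the influence function of the density-score estimator and two remainders orthogonal to every score of the model. Orthogonality yields efficiency, and the Pythagorean theorem yields the variance formula. The argument uses no prior theorem on efficient regression scores and computes no entry of the information matrix or of its inverse. The condition for strict improvement and the local-power ordering follow.
\end{abstract}

\noindent\textbf{Keywords:} causal mediation; efficient influence function; least squares; natural effects; orthogonal projection

\section{Introduction}

In a linear mediation model, natural direct and indirect effects are polynomials in the coefficients of two regressions and the mean of the baseline covariates \citep{imai2010,valeri2013}. They are usually estimated by ordinary least squares (OLS). Their efficiency bounds in the nonparametric model are due to \citet{tchetgen2012}. For linear regressions with independent errors of unknown density, \citet[Propositions~1 and~2]{kim2026} showed, under regularity conditions, that an estimator built from error-density scores is efficient, and determined its gain over OLS. These two statements are the subject of this article.

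The existing proof starts from the efficient regression score of \citet[Theorem~1]{kim2023}, which is found by projection onto the orthogonal complement of a nuisance tangent space. Efficiency for the natural effects is inherited from that theorem. For the comparison with OLS, \citet[Section~S3]{kim2026} evaluates the information blocks for the slopes and for the intercept and log variance, inverts them, forms the coefficient covariance matrix of each method, and subtracts. The Cauchy--Schwarz inequality then supplies the sign.

The gain itself has a classical origin. \citet{bickel1982} showed that regression slopes can be estimated adaptively when the intercept is absorbed into an arbitrary error law; see \citet{muller2019} for another efficient slope estimator and \citet{feng2024} for the corresponding comparison among convex $M$-estimators. We borrow the device of absorbing the intercept, together with two general principles. An efficient influence function is the projection of any gradient onto the tangent space \citep{bickel1993,vandervaart1998}, and an efficient estimator is asymptotically uncorrelated with its difference from a regular competitor \citep{hausman1978}.

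Our contribution is to apply these principles to the OLS estimator of the effect, whose projection can be written down at once. One elementary lemma then does the work of both the regression efficiency theorem and the information calculation. The formula of \citet{kim2023} serves only to define the estimator. The results proved are those of \citet{kim2026}, and the routine steps of Taylor expansion, sandwich consistency and monotonicity of power are carried out as in that article.

Section~\ref{sec:main} states the model and proves the results. Section~\ref{sec:example} works through an example, and Section~\ref{sec:discussion} discusses the scope of the argument. For completeness, the Supplementary Material verifies the standard rules for differentiating along a submodel.

\section{Semiparametric efficiency and comparison with OLS}
\label{sec:main}

\subsection{Model and natural effects}

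We observe $n$ independent copies of $(X,T,M,Y)$, consisting of a covariate vector, a binary treatment, a mediator and an outcome, with
\begin{align*}
M&=\alpha_2+\beta_2T+\xi_2\trans X+\epsilon_M,\\
Y&=\alpha_3+\beta_3T+\gamma M+\eta TM+\xi_3\trans X+\epsilon_Y.
\end{align*}
Here $(T,X)$, $\epsilon_M$ and $\epsilon_Y$ are mutually independent, the errors have mean zero, and all three laws are unknown. Put $\mu_X=\E(X)$, $\mu_0=\alpha_2+\xi_2\trans\mu_X$ and $\mu_1=\mu_0+\beta_2$. The target $g$ is the vector with coordinates
\begin{equation}
\begin{gathered}
\mathrm{PNIE}=\beta_2\gamma,\qquad
\mathrm{TNIE}=\beta_2(\gamma+\eta),\\
\mathrm{PNDE}=\beta_3+\eta\mu_0,\qquad
\mathrm{TNDE}=\beta_3+\eta\mu_1,\qquad
\mathrm{TE}=\beta_3+\beta_2\gamma+\eta\mu_1.
\end{gathered}
\label{eq:effects}
\end{equation}
Given consistency, positivity and sequential ignorability, these are the pure and total natural indirect effects, the pure and total natural direct effects, and the total effect \citep{imai2010,valeri2013}. The causal assumptions play no further role.

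For $k\in\{M,Y\}$, abbreviate the regression with response $R_k$ as
\[
R_k=a_k+b_k\trans W_k+\epsilon_k=\bbeta_k\trans Z_k+\epsilon_k,
\qquad Z_k=(1,W_k\trans)\trans,
\]
with $W_M=(T,X\trans)\trans$ and $W_Y=(T,M,TM,X\trans)\trans$. The regressors have mean $\omega_k$ and covariance matrix $C_k$. The error has density $f_k$, variance $v_k$, third moment $m_k$, location score $s_k=-f_k'(\epsilon_k)/f_k(\epsilon_k)$ and Fisher information $J_k=\E(s_k^2)$.

\subsection{Density-score estimator and regularity conditions}

Let $\theta_k=(\bbeta_k\trans,\log v_k)\trans$. The estimating function used by \citet{kim2023,kim2026} is
\begin{equation}
S_k=\begin{pmatrix}S_{k,a}\\ S_{k,b}\\ S_{k,\lambda}\end{pmatrix}
=\begin{pmatrix}t_k\\ \omega_kt_k+(W_k-\omega_k)s_k\\ v_kq_k/Q_k\end{pmatrix},
\qquad
\begin{aligned}
q_k&=\epsilon_k^2-v_k-m_k\epsilon_k/v_k,\\
Q_k&=\E(q_k^2),\\
t_k&=\epsilon_k/v_k-m_kq_k/(v_kQ_k).
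\end{aligned}
\label{eq:score}
\end{equation}
Write $I_k=\E(S_kS_k\trans)$ and $\Psi=(S_M\trans,S_Y\trans,(X-\mu_X)\trans)\trans$. The feasible version of \eqref{eq:score} uses residuals, sample moments and a leave-one-out kernel estimate of the location score. Its sample mean at a candidate parameter is $\overline S_k(\cdot)$, and $\widehat\theta_k$ is a selected root. Substituting $(\widehat\theta_M,\widehat\theta_Y,\overline X)$ in \eqref{eq:effects} gives $\widehat g_{\mathrm{semi}}$. Substituting the OLS coefficients and $\overline X$ gives $\widehat g_{\mathrm{OLS}}$.

We use the conditions of \citet[Section~S3]{kim2026}, with the same numbering. Local uniqueness of the population root, also assumed there, is not needed.
\begin{enumerate}
\item[(R1)] $\E\|X\|^2$, $\E(\epsilon_k^4)$ and $J_k$ are finite; $v_k$ and $Q_k$ are positive; $C_k$ and $I_k$ are nonsingular. Each $f_k$ is positive and continuously differentiable on its support and meets the usual boundary requirement for a location score, namely absolute continuity on the line.
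\item[(R2)] $\widehat\theta_k\to\theta_k$ in probability and $\overline S_k(\widehat\theta_k)=o_p(n^{-1/2})$.
\item[(R3)] $\overline S_k(\theta_k)=n^{-1}\sum_iS_{k,i}+o_p(n^{-1/2})$.
\item[(R4)] $\overline S_k$ is continuously differentiable near the segment from $\theta_k$ to $\widehat\theta_k$, with derivative $-I_k+o_p(1)$ uniformly on that segment.
\item[(R5)] The estimated derivative matrix $\widehat A$ and second-moment matrix $\widehat B$ of the stacked equations converge in probability to $A=-\operatorname{diag}(I_M,I_Y,\mathrm{Id})$ and $B=\E(\Psi\Psi\trans)$.
\end{enumerate}
Under (R1), $f_k(e)$ and $ef_k(e)$ are integrable and have integrable derivatives, which therefore integrate to zero. Together with the definition of $q_k$, this gives
\begin{equation}
\E(s_k)=0,\qquad \E(\epsilon_ks_k)=1,\qquad \E(q_k)=\E(\epsilon_kq_k)=0.
\label{eq:moments}
\end{equation}

Let $G=(G_M,G_Y,G_X)$ be the Jacobian of $g$ with respect to $(\theta_M,\theta_Y,\mu_X)$, and define
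\begin{equation}
\varphi_g=G_MI_M^{-1}S_M+G_YI_Y^{-1}S_Y+G_X(X-\mu_X).
\label{eq:eif}
\end{equation}
No optimality property of $S_k$ or $\varphi_g$ is assumed.

\subsection{Decomposition of the OLS influence function}

Fix one effect $g_j$, let $\varphi$ be the corresponding coordinate of $\varphi_g$, and suppress $j$ in the following notation:
\[
d_X=\frac{\partial g_j}{\partial\mu_X},\quad
d_k=\frac{\partial g_j}{\partial\bbeta_k},\quad
c_k=\frac{\partial g_j}{\partial a_k},\quad
u_k=\frac{\partial g_j}{\partial b_k}-c_k\omega_k,\quad
w_k=u_k\trans C_k^{-1}(W_k-\omega_k).
\]
The vector $u_k$ is written $H_k\trans d_{j,k}$ by \citet{kim2026}. By construction,
\begin{equation}
\E(w_k)=0,\qquad \E(w_k^2)=u_k\trans C_k^{-1}u_k,\qquad
\E\{(c_k+w_k)Z_k\}=d_k.
\label{eq:w}
\end{equation}
Because $c_k+w_k$ is linear in $Z_k$, the last identity says that it equals $d_k\trans\{\E(Z_kZ_k\trans)\}^{-1}Z_k$. The normal equations and the delta method thus give the OLS estimator of $g_j$ the influence function
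\[
\psi=d_X\trans(X-\mu_X)+\sum_k(c_k+w_k)\epsilon_k.
\]
Now let $r_k=\epsilon_k-s_k/J_k$, the residual from regressing the error on its location score. By \eqref{eq:moments},
\begin{equation}
\E(r_k)=\E(r_ks_k)=0,\qquad \E(r_k^2)=v_k-J_k^{-1}.
\label{eq:r}
\end{equation}
Finally, let $\cT$ be the linear space of all variables
\begin{equation}
h_0(T,X)+\sum_k\{h_k(\epsilon_k)+\nu_k\trans W_ks_k\},
\label{eq:tangent}
\end{equation}
where $h_0,h_M,h_Y$ are centered and square integrable and the vectors $\nu_k$ are constant. It contains the coordinates of $S_M$, $S_Y$ and $X-\mu_X$, and hence contains $\varphi$.

\begin{lemma}[Orthogonal decomposition]
\label{lem:split}
Under (R1),
\begin{equation}
\psi=\varphi+w_Mr_M+w_Yr_Y,
\label{eq:split}
\end{equation}
and the last two terms are orthogonal to $\cT$ and to each other.
\end{lemma}

\begin{proof}
Terms indexed by $M$ are functions of $(T,X,M)$ with mean zero given $(T,X)$, and terms indexed by $Y$ have mean zero given $(T,X,M)$. Hence baseline, mediator and outcome terms are mutually orthogonal. Within regression $k$, independence gives
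\[
\E(w_kr_kh_k)=\E(w_k)\E(r_kh_k)=0,\qquad
\E(w_kr_kW_ks_k)=\E(w_kW_k)\E(r_ks_k)=0.
\]
This proves the orthogonality.

From \eqref{eq:score} we read off
\begin{equation}
\epsilon_k=v_kS_{k,a}+(m_k/v_k)S_{k,\lambda},\qquad
(W_k-\omega_k)s_k=S_{k,b}-\omega_kS_{k,a}.
\label{eq:rows}
\end{equation}
Therefore $(c_k+w_k)\epsilon_k-w_kr_k=c_k\epsilon_k+w_ks_k/J_k$ equals $x_k\trans S_k$ for some constant vector $x_k$. By \eqref{eq:moments}, $\E(\epsilon_kt_k)=1$ and $\E(\epsilon_kS_k\trans\mid W_k)=(Z_k\trans,0)$. Since $w_kr_k$ is orthogonal to $S_k$, \eqref{eq:w} gives
\[
x_k\trans I_k=\E\{(c_k+w_k)\epsilon_kS_k\trans\}=(d_k\trans,0),
\]
which is row $j$ of $G_k$. Thus $x_k\trans S_k$ is coordinate $j$ of $G_kI_k^{-1}S_k$. Summing over $k$ and adding $d_X\trans(X-\mu_X)$ proves \eqref{eq:split}.
\end{proof}

\subsection{Efficiency and Wald inference}
\label{sec:efficiency}

Absorb each intercept into its error by setting $U_k=a_k+\epsilon_k$. A distribution in the model is then specified by the slopes and the laws of $(T,X)$, $U_M$ and $U_Y$, with no constraint on their means, and $a_k=\E(U_k)$. A regular submodel is a path through the truth along which the slopes are differentiable and these three laws are differentiable in quadratic mean with bounded second moments. Denote their scores by $h_0,h_M,h_Y$ and derivatives at the truth by dots. The chain rule and the rule for differentiating a mean show that the score $\ell$ of the path satisfies
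\begin{equation}
\ell=h_0+\sum_k(h_k+\dot b_k\trans W_ks_k),\qquad
\dot\mu_X=\E(Xh_0),\qquad \dot a_k=\E(\epsilon_kh_k).
\label{eq:path}
\end{equation}
These scores lie in $\cT$ and are dense in it, so the tangent space is the closure of $\cT$. Section~S1 checks these standard facts.

Recall that the efficient influence function is the unique element of the tangent space whose inner product with each score is the derivative of the target. Its covariance is a lower bound for regular estimators, and an estimator that is asymptotically linear with this influence function is regular and attains the bound \citep[Theorem~25.20 and Lemma~25.23]{vandervaart1998}.

\begin{proposition}[Efficient influence function of the natural effects]
\label{prop:efficiency}
Under (R1), $\varphi_g$ is the efficient influence function for $g$. Under (R1)--(R4), $\widehat g_{\mathrm{semi}}$ is asymptotically linear with influence function $\varphi_g$ and is efficient. If (R5) also holds, then $\widehat G\widehat A^{-1}\widehat B\widehat A^{-\mathsf T}\widehat G\trans$, with $\widehat G$ the fitted Jacobian, is consistent for $\Var(\varphi_g)$, and Wald inference is asymptotically valid for each effect with positive limiting variance.
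\end{proposition}

\begin{proof}
We have $\varphi\in\cT$. For any score $\ell$, Lemma~\ref{lem:split} allows us to replace $\varphi$ by $\psi$ in $\E(\varphi\ell)$. Baseline, mediator and outcome terms are orthogonal, so \eqref{eq:path}, \eqref{eq:moments} and \eqref{eq:w} give
\[
\E(\varphi\ell)=\E(\psi\ell)
=d_X\trans\dot\mu_X+\sum_k\E\{(c_k+w_k)(\dot a_k+\dot b_k\trans W_k)\}
=d_X\trans\dot\mu_X+\sum_kd_k\trans\dot{\bbeta}_k=\dot g_j.
\]
This proves the first assertion.

Integrating the derivative in (R4) along the segment and using (R2)--(R3) gives
\[
\{I_k+o_p(1)\}\sqrt n(\widehat\theta_k-\theta_k)=n^{-1/2}\sum_iS_{k,i}+o_p(1).
\]
Thus $\widehat\theta_k$ has influence function $I_k^{-1}S_k$, and the delta method yields \eqref{eq:eif}. Finally, $\varphi_g=-GA^{-1}\Psi$, so the last assertion follows from (R5), the central limit theorem and Slutsky's lemma.
\end{proof}

\subsection{Variance reduction and local power}

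Write $V_{j,\mathrm{OLS}}$ and $V_{j,\mathrm{semi}}$ for the variances of the normal limits of $\sqrt n(\widehat g_j-g_j)$ under the two methods.

\begin{proposition}[Variance gap relative to OLS]
\label{prop:gap}
Under (R1)--(R4), every effect in \eqref{eq:effects} satisfies
\begin{equation}
V_{j,\mathrm{OLS}}-V_{j,\mathrm{semi}}
=\sum_{k\in\{M,Y\}}(v_k-J_k^{-1})\,u_k\trans C_k^{-1}u_k\geq0.
\label{eq:gap}
\end{equation}
The gap is positive if and only if $v_kJ_k>1$ and $u_k\neq0$ for some $k$.
\end{proposition}

\begin{proof}
The three terms on the right of \eqref{eq:split} are orthogonal, and $w_k$ is independent of $r_k$. Hence
\[
\E(\psi^2)-\E(\varphi^2)=\sum_k\E(r_k^2)\,\E(w_k^2).
\]
Every factor is nonnegative, and \eqref{eq:w} and \eqref{eq:r} give its value.
\end{proof}

By \eqref{eq:r}, $v_kJ_k=1$ means $r_k=0$, that is, $f_k'(e)=-J_kef_k(e)$ wherever $f_k>0$. A continuous density solves this equation exactly when it is centered Gaussian. Table~\ref{tab:u} lists the vectors $u_k$, obtained by differentiating \eqref{eq:effects}. Its first row recovers the PNIE formula of \citet{kim2026}. Its last three rows show that a non-Gaussian outcome error always gives a strict gain for the direct and total effects.

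\begin{table}[ht]
\centering
\caption{Coordinates of $u_M$ and $u_Y$, with $p=\E(T)$. All coordinates belonging to $X$ are zero}
\label{tab:u}
\begin{tabular}{lcc}
\toprule
Effect & $u_M$: coordinate $T$ & $u_Y$: coordinates $(T,M,TM)$\\
\midrule
PNIE & $\gamma$ & $(0,\beta_2,0)$\\
TNIE & $\gamma+\eta$ & $(0,\beta_2,\beta_2)$\\
PNDE & $-\eta p$ & $(1,0,\mu_0)$\\
TNDE & $\eta(1-p)$ & $(1,0,\mu_1)$\\
TE & $\gamma+\eta(1-p)$ & $(1,\beta_2,\mu_1)$\\
\bottomrule
\end{tabular}
\end{table}

For the power comparison, suppose that $g_j=0$ and $V_{j,\mathrm{semi}}>0$. As in \citet{kim2026}, take regular local alternatives $g_{j,n}=\delta/\sqrt n$, $\delta\neq0$, under which both linear expansions and both variance estimators remain valid. The Wald statistic of a method with variance $V$ then converges to $N(\delta/\sqrt V,1)$. At a common two-sided critical value $z>0$, its limiting power is
\[
\Phi(x-z)+\Phi(-x-z),\qquad x=|\delta|/\sqrt V,
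\]
where $\Phi$ is the standard normal distribution function. The derivative $\Phi'(x-z)-\Phi'(x+z)$ is positive for $x>0$. The density-score test therefore has at least the local power of the OLS test, and strictly more exactly when \eqref{eq:gap} is positive.

\section{A worked illustration}
\label{sec:example}

The main simulation of \citet{kim2026} has independent $X\sim N(0,1)$ and $T\sim\operatorname{Bernoulli}(1/2)$, coefficients $\xi_2=0.3$, $\gamma=-0.8$ and $\eta=1$, and unit-variance errors with a common information $J$. For the total effect, $d_X=0.3$, $c_M=1$, $c_Y=0$ and $w_M=-1.2(T-1/2)$. Since $\Cov(W_Y,4T)=(1,\beta_2,\mu_1,0)\trans=u_Y$, we also have $w_Y=4(T-1/2)$. Thus $\E(w_M^2)=0.36$ and $\E(w_Y^2)=4$, and
\[
V_{\mathrm{TE},\mathrm{OLS}}=0.09+1.36+4=5.45,\qquad
V_{\mathrm{TE},\mathrm{semi}}=1.09+4.36/J.
\]
At $n=500$ the implied length of the 95\% OLS interval is $3.92(5.45/500)^{1/2}=0.409$. This agrees with the average length reported for all four error laws in Table~1 of that article. The component $1.09$ is shared by the two methods, whatever the shape of the errors.

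\section{Discussion}
\label{sec:discussion}

To first order, OLS is the efficient estimator plus two uncorrelated noise terms, each the product of a centered design weight and the part of an error that is orthogonal to its location score. This accounts for the product form and the sign of \eqref{eq:gap}. The correction involving $m_k$ and $Q_k$ cancels in \eqref{eq:rows}, which explains why third and fourth moments appear in the estimating equations but not in the answer.

The proof applies to any continuously differentiable function of $(\bbeta_M,\bbeta_Y,\mu_X)$. Taking linear combinations of the five effects shows that their joint covariance matrices are ordered as well. Neither (R5) nor positivity of the limiting variance is needed for \eqref{eq:gap}. As in the two propositions of \citet{kim2026}, Conditions (R2)--(R4) are hypotheses on the fitted scores. Verifying them for a particular kernel estimator and root-selection rule is a separate problem, considered in Section~S3 of that article.

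\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\def\theHsection{supp.\arabic{section}}

\section{Differentiation along regular submodels}

This section verifies the standard facts quoted in Section~\ref{sec:efficiency}. They concern only the meaning of the efficiency bound; Lemma~\ref{lem:split} and the variance formula do not depend on them. A path of densities $p_\tau$ is differentiable in quadratic mean with score $h$ if $(\sqrt{p_\tau}-\sqrt{p_0})/\tau\to h\sqrt{p_0}/2$ in $L^2$ as $\tau\to0$.

\paragraph{Derivative of a mean.}
If $U$ has bounded second moments along such a path, then
\[
\frac{\E_\tau(U)-\E_0(U)}{\tau}
=\int\frac{\sqrt{p_\tau}-\sqrt{p_0}}{\tau}\cdot U(\sqrt{p_\tau}+\sqrt{p_0})
\longrightarrow\E_0(Uh).
\]
Indeed, the first factor converges in $L^2$. The second is bounded in $L^2$ and converges in $L^2$ on every set $\{|U|\leq K\}$, so it converges weakly to $2U\sqrt{p_0}$. Taking $U=1$ shows that scores are centered. Taking $U_k$ and the coordinates of $X$ gives the last two identities in \eqref{eq:path}.

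\paragraph{Score of a path.}
Drop the index $k$ and let $\rho_\tau$ be the square root of the density of $U_k$ along the path. Absolute continuity of $f$ and finiteness of $J$ imply that $\rho_0$ has weak derivative $-s\rho_0/2\in L^2$. Given $W=w$, the root density of $R-b\trans w$ is $\kappa_\tau=\rho_\tau(\cdot-y_\tau)$, where $y_\tau=(b_\tau-b)\trans w$. Continuity of translation in $L^2$ gives
\[
\frac{\kappa_\tau-\kappa_0}{\tau}
=\frac{\rho_\tau-\rho_0}{\tau}(\cdot-y_\tau)
+\frac{\rho_0(\cdot-y_\tau)-\rho_0}{\tau}
\longrightarrow\tfrac12(h+\dot b\trans w\,s)\rho_0.
\]
The norm of the left side is at most a constant times $1+\|w\|$, so the convergence also holds in mean square over $W$. If $p_\tau$ is the density of the conditioning variables, write
\[
\sqrt{p_\tau}\,\kappa_\tau-\sqrt{p_0}\,\kappa_0
=(\sqrt{p_\tau}-\sqrt{p_0})\kappa_\tau+\sqrt{p_0}\,(\kappa_\tau-\kappa_0).
\]
For each $w$, $\kappa_\tau$ has norm one and converges to $\kappa_0$. Dividing by $\tau$ and using dominated convergence therefore shows that the marginal and conditional scores add. Applying this first to $M$ and then to $Y$ gives the score in \eqref{eq:path}.

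\paragraph{Density of the scores.}
Let $h_0$ be bounded and centered, and let $h_M$ and $h_Y$ be smooth compactly supported functions minus their means. Multiply the three laws by $1+\tau h_0$, $1+\tau h_M$ and $1+\tau h_Y$, and use the slopes $b_k+\tau\nu_k$. For small $|\tau|$ this preserves positivity, smoothness, finite moments and finite Fisher information. It thus defines a regular submodel with score \eqref{eq:tangent}. Such functions are dense in the respective centered $L^2$ spaces, so these scores form a dense linear subspace of $\cT$.

\end{document}
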